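# Relative-Error Algorithms for the Generalized Circulation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized circulation can have positive value only if the network has a flow-generating cycle, and the value may be exponentially small. We ask whether collecting almost all of this value is harder than detecting such a cycle. Consider a network with $n$ nodes and $m$ arcs, described by integers of size at most $B$. We find a deficit-free generalized pseudoflow with at least $1-\epsilon$ times the optimal value, using $O(\log(n\log B))$ highest-gain path computations and $\tilde O(m)$ further expected arithmetic operations. The hidden factors are polynomial in $\log m$, $\log(1/\epsilon)$ and $\log\log B$. If the gains are given instead by rational logarithms with a common denominator $q$, a simpler algorithm takes $\tilde O(m)\log^{O(1)}(2q)$ expected time in all. It also cancels every flow-generating cycle.

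*Keywords*: Network flow, generalized circulation, approximation algorithms.

## 1 Introduction

Suppose that an investor is shown a table of exchange rates, with a limit on the amount that can be traded at each rate. The first question is whether any profit is possible. This depends only on whether some cycle of trades returns more than it consumes, and a shortest-path computation settles it. The second question is how to collect the profit. This is the generalized circulation problem of Goldberg, Plotkin and Tardos [GPT88]. We ask how much harder the second question is than the first, for an investor who will forgo an $\epsilon$ fraction of the profit.

The known bounds leave a wide gap. Exact solutions can be found in strongly polynomial time [Veg17], and Olver and Végh [OV20] need $O(m^2(m+n\log n)\log m)$ operations on capacitated networks. The approximation schemes of Radzik [Rad98], Tardos and Wayne [TW98], and Fleischer and Wayne [FW02] reach $\tilde O(m^2)$. Interior point methods [DS08, LS14] are faster if an *additive* error $\delta$ is allowed. In particular, Jiang, Kapralov, Li and Sidford [JKLS25] need $(m+n^{1.5})\log^{O(1)}(mB/\delta)$ time. However, the optimal value can be as small as $B^{-\Omega(n)}$, and at that accuracy the logarithmic factors are polynomial in $n$.

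We present two algorithms. Both are randomized, and both return a pseudoflow that has no deficits but may leave unused excess away from the source.

The first algorithm applies to the *compact representation* of [GPT88], in which gains are given by their logarithms. It achieves relative error $\epsilon$ in nearly linear time, even if gains and capacities are doubly exponential in the length of their description. Its output has no residual flow-generating cycle. By rounding, it produces an $\epsilon$-passive pseudoflow in any network in $\tilde O(m)$ time. The *Cancel-Cycles* procedure of [GPT88], which later approximation schemes use for this purpose, takes $\tilde O(mn)$ time.

The second algorithm is our main result, and applies to arbitrary rational gains. These cannot be rounded, since all the profit may come from large flows around cycles whose gains are exponentially close to 1. Let *Detect* be a routine that, given a graph with gains, either reports that a flow-generating cycle exists or returns, for each node, the highest gain of a path ending there. We achieve relative error $\epsilon$ with $\tilde O(m)$ arithmetic operations and $O(\log(n\log B))$ rounds of *Detect*, where a round is a set of calls on node-disjoint subgraphs.

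Any algorithm with relative error less than 1 must in particular decide whether a flow-generating cycle exists. Thus the only part of our algorithm that is not nearly linear is a shortest-path problem whose decision version cannot be avoided. Any shortest-path algorithm that only adds, subtracts and compares lengths implements *Detect* when run multiplicatively. Fineman's algorithm [Fin24] already gives a total of $\tilde O(mn^{8/9})$ operations, and faster ones in that model (see [HJQ25]) can be substituted.

Section 2 gives definitions and background. Sections 3 and 4 develop two subroutines: one chooses units for the nodes, and the other solves problems with small numbers. Section 5 treats the compact representation, and Section 6 treats arbitrary gains. The last section lists open problems.

## 2 Definitions and Background

### 2.1 Generalized Pseudoflows

A *network* is a directed multigraph without loops or isolated nodes, with capacities $u_e>0$ and gains $\gamma_e>0$ in $[1/B,B]$, where $B\ge2$. We always write an arc as $e=(v,w)$. A *pseudoflow* is a vector $g$ with $0\le g\le u$. The *excess* $Ex_g(v)$ is the sum of $\gamma_eg_e$ over arcs entering $v$, minus the sum of $g_e$ over arcs leaving $v$. For every vector $p$,

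$$\sum_v p_vEx_g(v)=\sum_e g_e(\gamma_ep_w-p_v).\tag{1}$$

A pseudoflow is *feasible* if no excess is negative. Let $val(v)$ be the largest excess at $v$ of a feasible pseudoflow.

By the decomposition theorem [GPT88, Theorem 2.6], $val(v)$ is attained by a sum of flow-generating cycles joined to $v$ by paths. Hence $val(s)$ is the value of an optimal generalized circulation with source $s$. Call a node *barren* if it is not reachable from a flow-generating cycle. Barren nodes have value zero, and deleting them changes no other value. A node reachable from a cycle of gain at least $1+\eta$, where $\eta\le 1$, has value at least $\eta B^{-O(n)}$.

The *residual network* of $g$ has each arc $e$ with capacity $u_e-g_e$, and its reverse with capacity $\gamma_eg_e$ and gain $1/\gamma_e$. Arcs of capacity zero are omitted. We call $g$ *passive* if no residual cycle has gain above 1, and *$\epsilon$-passive* if every residual cycle with $k$ arcs has gain at most $2^{\epsilon k}$. *Relabeling* by $\mu>0$ replaces $u_e$ by $u_e/\mu_v$ and $\gamma_e$ by $\gamma_e\mu_v/\mu_w$. It gives an equivalent network in which excesses at $v$ are divided by $\mu_v$.

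The notation $\tilde O$ hides factors polynomial in $\log m$, $\log\log B$, and the logarithms of whichever of $1/\epsilon,1/\delta,q,K,W$ occur. We assume $0<\epsilon,\delta<1$. Running times are expectations, and outputs are always correct. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

### 2.2 Subroutines

We use three known results. The numbers in them are integers of absolute value at most $W$.

**Theorem 2.1** ([BNW22, Theorem 1.1]) *In $\tilde O(m)$ time one can find either a negative cycle or a shortest-path tree from a given node.*

**Theorem 2.2** ([BNW22, Lemma 1.2]) *Given nonnegative lengths on a graph $G$ and a parameter $D\ge1$, one can sample in $\tilde O(m)$ time an arc set $R$ such that nodes in the same strong component of $G-R$ are at distance at most $D$ in $G$, and $\Pr[e\in R]=O(len(e)\log^2n/D+n^{-10})$.*

After padding with a constant number of nodes, the last term sums to at most $1/4$ over any cycle.

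**Theorem 2.3** ([Wic26, Theorem 2.1]) *An integral minimum-cost flow and integral optimal prices can be found in $\tilde O(m)$ time.*

If [CKL+22] is used instead, our results hold with $m^{1+o(1)}$ in place of $m$.

We also use a *threshold search*, modeled on Tarjan's method for strong components [Tar83]. We are given $r$ thresholds and a procedure $Test(U,t)$ that marks some nodes of a set $U$. Starting with all nodes and all thresholds, run the test at the median threshold. Then recurse on the marked nodes with the larger thresholds, and on the unmarked nodes with the smaller ones. There are $O(\log r)$ levels, and the sets on each level are disjoint.

**Lemma 2.4** *Let $C$ be a node set and $\theta$ a threshold. Suppose that each executed $Test(U,t)$ with $C\subseteq U$ and $t\le\theta$ marks all of $C$. Then some node of $C$ is marked at a threshold of at least $\theta$.*

*Proof*: Consider a call whose set contains $C$ and whose thresholds include $\theta$, and let $t$ be its median. If $t=\theta$, or if $t>\theta$ and a node of $C$ is marked, we are done. Otherwise one recursive call again contains both $C$ and $\theta$. ∎

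### 2.3 A Penalty Function

Like Végh [Veg14], we replace the conservation constraints by penalties. Given demands $d_v$ and bounds $0<\ell_v\le h_v$, put

$$z_v=Ex_g(v)-d_v,\qquad \Psi(g)=\sum_v(\ell_vz_v^+-h_vz_v^-).$$

This is a concave, increasing function of $z$.

**Lemma 2.5** *Suppose that every pseudoflow has total excess at most $A$, and that $val(v)\ge n\sigma>0$ for all $v$. Let $d_v=d=\epsilon\sigma/4$ and $h_v=h\ge2+A/d$ for all $v$. Let $\ell_s=1$, and $\ell_v=\ell\le d/A$ for $v\ne s$. If $\Psi(g)\ge\max\Psi-d$, then $g$ is feasible and $Ex_g(s)\ge(1-\epsilon)val(s)$.*

*Proof*: The average of the pseudoflows attaining the $n$ values has excess at least $\sigma$ everywhere. Mixing it, with weight $\epsilon/4$, with an optimal circulation shows that $\max\Psi\ge(1-\epsilon/4)val(s)\ge d$. Hence $0\le\Psi(g)\le A-(h-1)\sum z_v^-$. So $\sum z_v^-\le d$, and $g$ is feasible. Finally $\Psi(g)\le\sum\ell_vEx_g(v)\le Ex_g(s)+d$, and $2d\le\epsilon\,val(s)/2$. ∎

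## 3 Vertex Labels in the Presence of Flow-Generating Cycles

The Fat-Path algorithm of [GPT88] cancels flow-generating cycles before it searches for paths that can carry much flow. We need to do these things in the opposite order.

We work with logarithms. Given integer weights $a_e$, caps $\kappa_e$ and initial values $x^0_v$, of absolute value at most $W$, let $X$ be the least vector $x\ge x^0$ such that

$$x_w\ge\min(x_v,\kappa_e)+a_e\quad\text{for all }e.\tag{2}$$

One reaches $X$ from $x^0$ by repeatedly *relaxing* an arc, that is, raising $x_w$ just enough to satisfy (2). Computing $X$ is a form of the one-player energy problem studied in [BC12, FSV23].

### 3.1 Full Arcs

A potential $\phi$ transforms the problem into an equivalent one, with $x_v-\phi_v$, $\kappa_e-\phi_v$ and $a_e+\phi_v-\phi_w$ in place of $x_v$, $\kappa_e$ and $a_e$. If a subgraph has no positive cycle, Theorem 2.1 gives a potential that makes its weights nonpositive. Dijkstra's algorithm then finds the least vector above a given $x$ that satisfies (2) on the subgraph. We call this *closing* $x$. Closing and relaxing preserve $x\le X$, also when smaller weights are used.

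Call $e$ *full* if $X_v\ge\kappa_e$. Summing (2) shows that every positive cycle has a full arc. We shall build a set $F$ of full arcs such that $G'=G-F$ has no positive cycle. Then $X$ is obtained by raising $x^0_w$ to at least $\kappa_e+a_e$ for each $e\in F$, and closing in $G'$.

Let $L$ be a power of two with $4\lceil\log n\rceil\le L\le8\lceil\log n\rceil$. Suppose that, after a change of potential and of scale, $a_e\le L$ on $G'$. Put $len(e)=\lceil2L-a_e\rceil$. Figure 1 shows the basic step, for an integer $0\le j<\lceil\log n\rceil$ and $k=2^j$. Its constants are chosen sufficiently large. The use of Theorem 2.2 follows [BNW22].

> **Step 1** Let $D=\Theta(Lk\log^2n)$. Run a threshold search over the caps. $Test(U,t)$ takes the arcs of $G'$ inside $U$ with $\kappa_e\ge t$, and samples $\Theta(\log m)$ sets $R$ in this subgraph with parameter $D$. For each $R$, it deletes $R$ and marks all strong components that contain a positive cycle. Start with $x=x^0$, and raise $x_v$ to at least $t-D$ whenever $v$ is marked at $t$.
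>
> **Step 2** Use the weights $a'_e=a_e-(2j+1)$. Repeat the following $\Theta(\log m)$ times. Sample $R$ in $G'$ with parameter $k/2$ (take all arcs if $k=1$). Then, $\Theta(\log^6n)$ times, close $x$ in $G'-R$ and relax the arcs of $R$.
>
> **Step 3** Add to $F$ every arc with $x_v\ge\kappa_e$.

Figure 1: Removing cycles with at most $2k$ arcs.

**Lemma 3.1** *The procedure adds only full arcs to $F$. Suppose that no cycle of $G'$ with at most $k$ arcs has mean weight above $2j$. Then the procedure runs in $\tilde O(m)$ time, and with probability at least $1-1/L$ it leaves no cycle with at most $2k$ arcs and mean weight above $2j+2$.*

*Proof*: A component marked at $t$ contains a full arc of cap at least $t$. Each of its nodes is reached from the tail of this arc by a path of length at most $D$ whose caps are at least $t$. Since $a_e\ge-len(e)$, these nodes have $X_v\ge t-D$. Hence $x\le X$ throughout, which proves the first claim.

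For the time bound, we show that $G'-R$ has no $a'$-positive cycle in Step 2. Suppose it has one, so that $k\ge2$. By averaging, some walk of $k/2$ consecutive arcs around the cycle is $a'$-positive. With respect to $a-2j$, this walk has weight above $k/2$. Return to its start by a path in $G'$ of length at most $k/2$. That path has at most $k/2$ arcs, and its weight with respect to $a-2j$ is at least $-k/2$. The resulting closed walk contradicts the hypothesis.

Call a cycle $C$ *bad* if it has at most $2k$ arcs and mean weight above $2j+2$. It must have more than $k$ arcs, so $a'(C)>k$. Also $len(C)\le6Lk$. Applying the right side of (2) around $C$, with weights $a'$, is a map $y\mapsto\min(y+a'(C),M)$, where $M$ depends on the starting node. At the fixed point of this map, some arc $e$ of $C$ has tail value at least $\kappa_e$. Thus $M\ge\kappa_e$ for laps that start at the tail of $e$. Call such an arc a *bottleneck* of $C$. For each arc $e$ that is a bottleneck of some bad cycle, fix one such cycle $C$. It suffices to show that $e$ joins $F$ with probability $1-m^{-c}$, for a large constant $c$.

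Let $\theta$ be the least cap on $C$. Then $\kappa_e\le M\le\theta+2Lk$. In a test with $C\subseteq U$ and $t\le\theta$, each sample misses $C$ with probability at least $1/2$, and in that case all of $C$ is marked. By Lemma 2.4, with high probability some node of $C$ receives a value of at least $\theta-D$.

Walking from this node, we reach the tail of $e$ with value at least $\theta-D-6Lk$. Each lap adds more than $k$ until $M$ is reached, so $O(\log^3n)$ laps reach $\kappa_e$. By Markov's inequality, with high probability some sample in Step 2 contains only $O(\log^3n)$ arcs of $C$. The whole walk then uses $R$ only $O(\log^6n)$ times, so Step 2 raises $x_v$ to at least $\kappa_e$. ∎

**Lemma 3.2** *The vector $X$ can be computed in $\tilde O(m)$ time.*

*Proof*: Maintain a power of two $\omega$ that bounds the mean weight of every cycle of $G'$. Initially $\omega\le2W$. A phase finds a potential with $a_e\le\omega$ on $G'$, rescales so that $\omega$ becomes $L$, and runs Figure 1 for $j=0,\dots,\lceil\log n\rceil-1$. With probability at least $3/4$, all cycle means are then at most $L/2$, and $\omega$ can be halved. Theorem 2.1 detects any failure, in which case we repeat the phase. After $O(\log(nW))$ successful phases we have $\omega<1/n$, so no positive cycle remains. ∎

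### 3.2 The Labels

**Lemma 3.3** *Let $1<\beta\le2$, $\beta^{a_e}\le\gamma_e$ and $u_e\le\beta^{\kappa_e}\le2u_e$. Suppose that $val(v)\ge\alpha\beta^{x^0_v}$ for all $v$, where $0<\alpha\le(\ln\beta)/2n$. Then the labels $\mu_v=\beta^{X_v}$ satisfy*

$$\beta^{a_e}\min(\mu_v,u_e)\le\mu_w\quad\text{and}\quad val(v)\ge\alpha\mu_v/4 .$$

*Proof*: The first inequality follows from (2). For the second, reach $X$ by relaxations, and let the *parent arc* of a node be the last arc that raised it. Equality holds in (2) on parent arcs. A cycle of parent arcs is positive: $X_w\le X_v+a_e$ holds on all its arcs, and strictly on the arc that leaves the node raised last.

Put $t_e=\min(\mu_v,\beta^{\kappa_e})\le2u_e$. Sending $\alpha t_e$ on each arc of a parent path from $r$ to $v$ uses at most $\alpha\mu_r$ at $r$, creates no other deficit, and delivers at least $\alpha\mu_v$.

Trace parent arcs back from $v$. If we reach a node $r$ that was never raised, the hypothesis supplies excess $\alpha\mu_r$ there. Otherwise we reach a cycle. Sending $t_e$ on its arcs creates no deficit, and the ratios $\mu_v/t_e$ on the cycle have product at least $\beta$. So some node $r$ of the cycle has excess at least $(1-\beta^{-1/n})\mu_r\ge\alpha\mu_r$. In either case, add the flow along the path from $r$ to $v$, and divide by 4. ∎

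## 4 Networks with Small Numbers

In this section $K\ge m$ bounds all of $u_e$, $\gamma_eu_e$, $|d_v|$, $h_v$ and $1/\ell_v$. Until Corollary 4.4, all gains, bounds and prices are integer powers of $\beta=b^{1/q}\le1.04$, where $b\ge2$ is a fixed integer.

We adapt Algorithm MCF of [GPT88], which reduces deficits quickly as long as prices move little. We enforce small moves by confining the prices to a box, as is done for matrix scaling in [CMTV17].

A pair $(g,p)$ *fits* if $g_e=u_e$ whenever $\gamma_ep_w>p_v$, and $g_e=0$ whenever $\gamma_ep_w<p_v$. For $\ell\le p\le h$, its *error* in the box $[\ell,h]$ is

$$Err=\sum_{v:\,p_v>\ell_v}p_vz_v^++\sum_{v:\,p_v<h_v}p_vz_v^- .$$

**Lemma 4.1** *Suppose that $(g,p)$ fits.*

1. *If $\ell\le p\le h$, then $\Psi(g)\ge\max\Psi-K^2Err$.*
2. *If $(g',p')$ also fits, then $\sum_v(p'_v-p_v)^+(z'_v-z_v)\ge0$.*

*Proof*: By (1), every pseudoflow $g'$ has $\Psi(g')\le p\cdot z'\le p\cdot z$. Also $p\cdot z-\Psi(g)\le K^2Err$, which proves the first claim.

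For the second, let $y=(p'-p)^+$. If $g'_e>g_e$, then $\gamma_ep'_w\ge p'_v$ and $\gamma_ep_w\le p_v$, so $\gamma_ey_w\ge y_v$. If $g'_e<g_e$, the reverse holds. Now apply (1) to $y$. ∎

**Lemma 4.2** *If $h\le1.3\,\ell$, a fitting pair with error at most $\delta$ can be found in $\tilde O(m)$ time.*

*Proof*: Start with any $p$ in the box and any $g$ that fits it. The error is $O(mK^2)$. We describe one iteration.

Let $\omega_e=\max(p_v,\gamma_ep_w)$ and $c_e=\log_\beta(p_v/\gamma_ep_w)$. Form an ordinary minimum-cost flow problem with supply $p_vz_v$ at each node $v$. Arc $e$ has cost $c_e$ and bounds $-\omega_eg_e\le f_e\le\omega_e(u_e-g_e)$. Since the pair fits, $c_ef_e\ge0$ within these bounds. Add a root that absorbs the net supply. For each $v$, add an uncapacitated arc to the root of cost $\log_\beta(p_v/\ell_v)$, and one from the root of cost $\log_\beta(h_v/p_v)$. Using only the root arcs costs at most $Err\cdot\log_\beta1.3$.

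Take an optimal $f$ and integral optimal prices $\pi$, with reduced costs $c_e+\pi_v-\pi_w$ and price zero at the root. Put $g'_e=g_e+f_e/\omega_e$ and $p'_v=p_v\beta^{\pi_v}$. Let $t_v$ be the net flow from $v$ to the root. By complementary slackness, $(g',p')$ fits and $p'$ lies in the box. Moreover, $t_v>0$ implies $p'_v=\ell_v$, and $t_v<0$ implies $p'_v=h_v$.

One of $p_v/\omega_e$ and $\gamma_ep_w/\omega_e$ is 1, and the other is $\beta^{-|c_e|}$. Therefore

$$\sum_v|p_vz'_v-t_v|\le\sum_e|f_e|(1-\beta^{-|c_e|})\le\ln\beta\sum_ec_ef_e\le Err\cdot\ln1.3 .$$

Since $p'\le1.3p$, the new error is at most $1.3\ln1.3\cdot Err<Err/2$.

To apply Theorem 2.3, round the supplies and the arc bounds to multiples of a unit $\tau$, rounding the bounds toward zero. Set $g'_e$ to exactly $0$ or $u_e$ where $p'$ requires it. Elsewhere store $g'_e/u_e$ to precision $\tau/K^2$. This adds $O(m\tau)$ to the error. With $\tau$ a small multiple of $\delta/m$, we need $O(\log(K/\delta))$ iterations, on numbers of $\tilde O(1)$ bits. ∎

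**Lemma 4.3** *For any box, a fitting pair with error at most $\delta$ can be found in $\tilde O(m)$ time.*

*Proof*: Choose a power $\lambda$ of $\beta$ in $[1.04,1.09]$, and let $h^i=\min(h,\lambda^i\ell)$. In the box $[\ell,h^0]$, every fitting pair has error zero. Suppose that $(g,p)$ has error at most $\delta_i$ in $[\ell,h^i]$. Since $\lambda^3\le1.3$, Lemma 4.2 gives a pair $(g',p')$ with error at most $\delta_i$ in the box

$$[\max(\ell,p/\lambda),\ \min(h^{i+1},\lambda^2p)],$$

which contains $p$. The error of this pair in $[\ell,h^{i+1}]$ has two kinds of additional terms: $p'_v(z'_v)^-$ where $p'_v=\lambda^2p_v$, and $p'_v(z'_v)^+$ where $p'_v=p_v/\lambda$.

For the first kind, let $y=(p'-\lambda p)^+$. The pair $(g,\lambda p)$ fits, so Lemma 4.1 gives $y\cdot(z')^-\le y\cdot(z')^++y\cdot z^-$. Where $y_v>0$ we have $p'_v>p_v$ and $p_v<h^i_v$, so the terms on the right are counted in the two known errors. Also $y_v\le(1-1/\lambda)p'_v$, with equality where $p'_v=\lambda^2p_v$. Hence the terms of the first kind total at most $(1+\lambda^2)\delta_i$.

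For the second kind, let $y=(p-p')^+$. Then $y\cdot(z')^+\le y\cdot(z')^-+y\cdot z^+$, and again the terms on the right are counted. Here $y_v\le(\lambda-1)p'_v$, with equality where $p'_v=p_v/\lambda$. These terms total at most $2\delta_i$.

Thus we may take $\delta_{i+1}=6\delta_i$. After $O(\log K)$ steps $h^i=h$, so $\delta_0=\delta/K^{O(1)}$ suffices. ∎

**Corollary 4.4** *If the gains and bounds are arbitrary rationals, subject to the bound $K$, then $\Psi$ can be maximized to within $\delta$ in $\tilde O(m)$ arithmetic operations.*

*Proof*: Round the gains and bounds to nearby powers of $2^{1/q}$, with $q=K^{O(1)}/\delta$. This changes $\Psi$ by at most $\delta/4$. Then apply Lemmas 4.3 and 4.1. ∎

## 5 The Compact Representation

Suppose that $\gamma_e=b^{a_e/q}$ for a fixed integer $b\ge2$, that the integers $a_e$ and $q$ are given in binary, and that the capacities are floating-point numbers. We count bit operations, apart from reading the input. Labels are reported by their logarithms. The flow on an arc is reported as a short multiple of its capacity or of the label of its tail.

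**Theorem 5.1** *For such a network, one can find in $\tilde O(m)$ time a feasible, passive pseudoflow $g$ with $Ex_g(s)\ge(1-\epsilon)val(s)$.*

*Proof*: Multiply $q$ and the $a_e$ by a constant so that $\beta=b^{1/q}\le1.04$. Find the barren nodes by applying Theorem 2.1 to each strong component, and delete them. Their arcs will carry no flow, so no residual flow-generating cycle will meet them. If no node remains we are done. If $s$ is barren, let any remaining node play its role.

Every value is now at least $(\beta-1)B^{-O(n)}$. Apply Lemma 3.3 with a correspondingly small $x^0$, and relabel. Then $val(v)\ge(\ln\beta)/8n$ for all $v$, and $\gamma_e\min(1,u_e)\le1$ for all $e$. In particular, an arc of gain above 1 delivers at most one unit. So every pseudoflow has total excess at most $A=m$. Choose $d$, $\ell$ and $h$ as in Lemma 2.5, with $\ell$ and $h$ powers of $\beta$.

Fix $M>hm/((\beta-1)\ell)$, and reduce the capacities that exceed $M$ to $M$. (Those below $2M$ may be left alone, so approximate comparisons suffice.) This changes no value. To see this, take a feasible pseudoflow and remove flow around cycles formed by arcs of gain at most 1. No excess decreases. The arcs of gain at most 1 that still carry flow form an acyclic graph, and the other arcs deliver at most $m$ units in total. Hence no arc carries more than $m$.

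Apply Lemma 4.3 to the truncated network. By Lemmas 4.1 and 2.5, we obtain a fitting pair $(g,p)$ in which $g$ is feasible and has the required value. By (1),

$$\sum_eu_e(\gamma_ep_w-p_v)^+=\sum_vp_vEx_g(v)\le hm .$$

A truncated arc with $\gamma_ep_w>p_v$ would contribute at least $M(\beta-1)\ell>hm$. So there is no such arc, and the pair also fits with the original capacities. Every residual arc therefore satisfies $\gamma_ep_w\le p_v$, and $g$ is passive. ∎

**Corollary 5.2** *In any network, a feasible $\epsilon$-passive pseudoflow can be found in $\tilde O(m)$ time, apart from reading the input.*

*Proof*: Let $q=\lceil2/\epsilon\rceil$. Round each gain down to a power of $2^{1/q}$, losing a factor of at most $2^\epsilon$, and apply the theorem. Restoring the gains lowers no excess, and multiplies each residual gain by at most $2^\epsilon$. ∎

## 6 Arbitrary Gains

We now take the input as in [GPT88]: capacities are integers, gains are ratios of integers, and all these integers are at most $B$. We count arithmetic operations. We take integer parts and integer logarithms only when the result has $\tilde O(1)$ bits, so binary search and repeated squaring suffice for them.

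Capacities can no longer be truncated, since an arc of capacity $U$ and gain $1+1/U$ matters however large $U$ is. We first relabel so that no arc can create or destroy much flow. We then optimize under this condition alone.

### 6.1 Balancing the Network

To find cycles whose small gain is offset by a large capacity, we discount each arc in inverse proportion to its capacity. Minimum-ratio cycle canceling uses similar weights [Way02].

**Lemma 6.1** *Suppose that no node is barren. With $\tilde O(m)$ operations and $O(\log(n\log B))$ rounds of* Detect, *the network can be relabeled so that $val(v)\ge n^{-O(1)}$ for all $v$, and $(\gamma_e-1)u_e\le16n$ for all $e$.*

*Proof*: Let $\beta=1+1/(2n^2)$, so that $\beta^{n^2}<2$. There are three stages.

*Stage 1.* All values are at least $B^{-O(n)}$. Apply Lemma 3.3 with $a_e=\lfloor\log_\beta\gamma_e\rfloor$ and a sufficiently small $x^0$, and relabel. Now $val(v)\ge n^{-O(1)}$ and $\gamma_e\min(1,u_e)\le\beta$.

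Call a cycle *wide* if it is flow-generating and its least capacity $u(C)$ is at least 1. Its *yield* is $Y(C)=(\gamma(C)-1)u(C)$. Let $E^\circ$ be the set of arcs with $u_e\ge1$ and $\gamma_e\ge\beta^{-n}$. Every wide cycle lies in $E^\circ$, and every simple path or cycle in $E^\circ$ has gain in $[1/2,2]$.

*Stage 2.* Run a threshold search over $t=1,2,4,\dots$, up to the largest capacity. There are $O(n\log B)$ thresholds. $Test(U,t)$ takes the arcs of $E^\circ$ inside $U$ with $u_e\ge t$, and gives them the gains $\gamma_e/(1+t/u_e)$. It marks each strong component in which *Detect* reports a flow-generating cycle. Let $y_v$ be the largest threshold at which $v$ is marked, or 1 if there is none.

Suppose that $v$ is marked at $t$. Its component contains a cycle $C$ with $\gamma(C)>1+t/u(C)$. Sending $u(C)/2$ around $C$ creates an excess of at least $t/2$. Sending $t/2$ on to $v$ inside the component delivers at least $t/4$. Each of these flows respects the capacities, so $val(v)\ge t/8$. Thus $val(v)\ge y_vn^{-O(1)}$ for all $v$.

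Conversely, let $C$ be wide, with $\gamma(C)=1+\eta$, and let $t\le Y(C)/2n$. Then $t\le u(C)$, and the discounts on $C$ have product at most $\exp(\eta/2)<1+\eta$. So every test at $t$ whose set contains $C$ marks all of $C$. By Lemma 2.4,

$$\text{every wide cycle } C \text{ has a node } v \text{ with } y_v\ge Y(C)/4n.\tag{3}$$

If no threshold is as small as $Y(C)/2n$, this holds because $y\ge1$.

*Stage 3.* Apply Lemma 3.3 again, with $x^0_v=\lceil\log_\beta y_v\rceil$. We obtain $\mu\ge y$ such that $val(v)\ge\mu_vn^{-O(1)}$ and $\gamma_e\min(\mu_v,u_e)\le\beta\mu_w$. Define

$$\gamma'_e=\frac{\gamma_e\mu_v/\mu_w}{1+16n\mu_v/u_e}.$$

Then $\gamma'_e\le\gamma_e\min(\mu_v,u_e/16n)/\mu_w$. So $\gamma'_e\le\beta$ always, and $\gamma'_e\le\beta/2$ if $u_e\le\mu_v$.

We claim that no cycle $C$ has $\gamma'(C)>1$. Such a cycle would have $u_e>\mu_v\ge1$ on every arc. It would therefore be wide, with $\gamma_e\mu_v\le\beta\mu_w$ on every arc. Following $C$ from the node given by (3), we get $\mu_v\ge Y(C)/16n$ at all its nodes. The denominator of $\gamma'_e$ on the arc of least capacity is then at least $\gamma(C)$, a contradiction.

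Hence *Detect*, applied to $\gamma'$, returns numbers $\nu_v\in[1,2]$ with $\gamma'_e\nu_v\le\nu_w$. Relabel by $\mu_v\nu_v$. The new gain of $e$ is at most $1+16n\mu_v/u_e$, and its new capacity is at most $u_e/\mu_v$. ∎

### 6.2 Large Capacities

In this subsection $K\ge\max(m,2)$ bounds $|\gamma_e-1|u_e$, $|d_v|$, $h_v$ and $1/\ell_v$, but not the capacities. Every residual network satisfies the same bound, because $|1/\gamma_e-1|\gamma_eg_e=|\gamma_e-1|g_e$.

Call a quantity *bounded* if its absolute value is at most $K^{O(1)}$, with an absolute exponent. Let $\Lambda=\lceil K^c/\delta\rceil$, where the constant $c$ is large compared with all these exponents. Call a quantity *negligible* if it is bounded after multiplication by $\Lambda$.

Fix a residual network. It has at most $2m$ arcs, and we again write $u$ for its capacities. The *rank* of an arc is the largest $j\ge1$ such that the arc lies on a cycle with all capacities at least $\Lambda^j$. The rank is 0 if there is no such $j$. A *$j$-component* is a component, possibly a single node, of the arcs of rank at least $j$. These components are strongly connected and form a laminar family. They and the ranks can be computed in $\tilde O(m)$ operations [Tar83].

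An ordinary circulation $f$, read as a generalized pseudoflow, creates excess $(\gamma_e-1)f_e$ at the head of each arc. For $f$ supported on arcs of positive rank, let $\pi_S(f)$ be the sum of $(\gamma_e-1)f_e$ over the arcs inside a 1-component $S$.

The next lemma treats all scales of flow at once. As in Orlin's algorithm [Orl88], it contracts arcs whose capacity is far above the scale under consideration.

**Lemma 6.2** *In $\tilde O(m)$ operations one can find an ordinary circulation $0\le f\le u/2$, on arcs of positive rank, with the following property. Let $f^*\le u$ be any sum of at most $2m$ ordinary cycle flows, each of amount at least $\Lambda$. Then, up to a negligible term, $\pi_S(f)\ge\pi_S(f^*)/12$ for every 1-component $S$.*

*Proof*: For $j\ge1$, let $Q_j$ consist of the arcs of rank $j$ or $j+1$, with the $(j+2)$-components contracted. Keep loops and omit isolated nodes. Each arc occurs in at most two of these graphs.

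Measure flow in $Q_j$ in units of $\Lambda^j$. Give arc $e$ the capacity $\lfloor\min(u_e/\Lambda^j,2m\Lambda)\rfloor$, which is at least 1. Give it the profit $(\gamma_e-1)\Lambda^j$ per unit, rounded down to a multiple of $\Lambda^{-2}$. These profits are bounded, so Theorem 2.3 finds a circulation $f^j$ of maximum profit in $Q_j$. It is optimal within each $S$ separately.

The cycles of $f^*$ with amounts in $[\Lambda^j,\Lambda^{j+1})$ use only arcs of rank at least $j$. Half of their sum gives a feasible circulation in $Q_j$. An arc of rank at least $j+2$ has $|\gamma_e-1|\le K/\Lambda^{j+2}$, so omitting it changes the profit of such a cycle by at most $K/\Lambda$. Rounding the profits costs at most $2m/\Lambda$ per arc of $Q_j$. Summing over $j$, we get $\pi_S(\sum_jf^j)\ge\pi_S(f^*)/2$, up to a negligible term.

It remains to restore conservation inside the contracted sets. The flow $f^j$ has zero net inflow at every $i$-component with $i\le j+2$. Process the ranks $i$ that occur, in increasing order. Assume that the current flow has zero net inflow at every $i$-component. With the $(i+1)$-components contracted, each $i$-component is strongly connected by arcs of rank $i$. Remove the imbalances of the $(i+1)$-components by routing them along an in-tree and an out-tree of these arcs.

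These imbalances come only from the $f^j$ with $j\le i-2$ and from earlier corrections. We claim that an arc of rank $i$ receives a correction of at most $18m^2\Lambda^{i-1}$. The flows $f^j$ in question total at most $8m^2\Lambda^{i-1}$ over all arcs. By induction, the earlier corrections total at most $36m^3\Lambda^{i-2}\le m^2\Lambda^{i-1}$. Each arc lies in at most two trees, so the claim follows.

The correction on $e$ is thus at most $18m^2u_e/\Lambda\le u_e$, and its effect on profit is negligible. The corrected flow is a circulation of at most $3u$. Divide it by 6.

For the time bound, order the nodes so that all components are intervals, and keep the node imbalances in a tree of partial sums. The work for rank $i$ is then nearly linear in the number of arcs of that rank. ∎

**Lemma 6.3** *If in addition $\ell_v\le1$ and $h_v\ge2$ for all $v$, then $\Psi$ can be maximized to within $\delta$ in $\tilde O(m)$ operations.*

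*Proof*: By (1), $\sum z_v$ is bounded for every pseudoflow. Also $\Psi\le\sum z_v-\sum z_v^-$. Hence $\max\Psi-\Psi(0)$ is bounded, and $\|z\|_1$ is bounded whenever $\Psi(g)\ge\Psi(0)$. Start with $g=0$ and repeat the iteration of Figure 2.

> **Step 1** Find the circulation $f$ of Lemma 6.2 in the residual network of $g$.
>
> **Step 2** In the same residual network, with capacities $\min(u_e/2,m\Lambda)$ and demands $d-Ex_g-Ex_f$, use Corollary 4.4 to find a pseudoflow $g'$ that maximizes $\Psi$ to within $1/\Lambda$.
>
> **Step 3** Augment $g$ by $f+g'$, if this increases $\Psi$.

Figure 2: A single iteration for large capacities.

Let $g^*$ maximize $\Psi$, and let $\Delta$ be the residual pseudoflow that leads from $g$ to $g^*$. Its excesses are bounded. Since $|\gamma_e-1|\Delta_e\le K$, its imbalances as an *ordinary* flow are bounded too. Decompose it into ordinary paths, of bounded total amount, and at most $2m$ cycles. Let $f^*$ be the sum of the cycles of amount at least $\Lambda$. The rest, $\Delta-f^*$, is at most $3m\Lambda$ on each arc.

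The vector $y=Ex_{f^*}/12-Ex_f$ is bounded. By Lemma 6.2, its sum over each 1-component is at most a negligible amount. So there is a bounded vector $y'$ that sums to zero on each 1-component and is at least $y$, up to negligible terms. Route $y'$ inside the 1-components as an ordinary flow $f'$ of bounded size, on arcs of positive rank. These arcs have $|\gamma_e-1|\le K/\Lambda$, so $Ex_{f'}$ differs negligibly from $y'$. On these arcs we also have $f'_e\le\Lambda/4\le u_e/4$.

It follows that $(\Delta-f^*)/12+f'$ respects the capacities of Step 2. Together with $f$, it changes the excesses by at least $Ex_\Delta/12$, up to negligible terms. Since $\Psi$ is concave and increasing, the iteration closes $1/12$ of the gap $\Psi(g^*)-\Psi(g)$, up to a negligible term. After $O(\log(K/\delta))$ iterations the gap is at most $\delta$. ∎

### 6.3 The Complete Algorithm

**Theorem 6.4** *Suppose that the capacities are integers and the gains are ratios of integers, all at most $B$. A feasible pseudoflow $g$ with $Ex_g(s)\ge(1-\epsilon)val(s)$ can be found with $\tilde O(m)$ expected arithmetic operations and $O(\log(n\log B))$ rounds of* Detect.

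*Proof*: One round of *Detect*, on the strong components, identifies the barren nodes. If $s$ is barren, return zero. Otherwise delete the barren nodes and relabel by Lemma 6.1.

By (1), every pseudoflow now has total excess at most $A=16mn$. Every feasible pseudoflow has $(1-\gamma_e)g_e\le A$ on each arc. Reduce the capacity of each arc with $\gamma_e<1$ to at most $A/(1-\gamma_e)$. No feasible pseudoflow is lost, and now $|\gamma_e-1|u_e\le A$ on all arcs.

Choose $\Psi$ as in Lemma 2.5, with $\sigma=n^{-O(1)}$. Apply Lemma 6.3 with $K=(m/\epsilon)^{O(1)}$ and $\delta=d$. ∎

*Remark*: Join every node to a new source $s$. Then $val(s)>0$ exactly when the network has a flow-generating cycle. Hence any algorithm with the guarantee of Theorem 6.4 solves the decision version of *Detect*.

## 7 Conclusions

We have reduced the generalized circulation problem, with relative error $\epsilon$, to logarithmically many highest-gain path computations and nearly linear additional work. For the compact representation, the whole computation takes nearly linear time and leaves no flow-generating cycle.

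Our bounds still depend on $\log\log B$, and it would be interesting to remove this dependence. For arbitrary gains we obtain an $\epsilon$-passive pseudoflow, but we do not know whether an exactly passive one can be found with few calls to *Detect*. We also do not know whether the reduction extends to generalized circulations with costs.
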